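# Variance Adaptation with Exchange Resets and Its High-Dimensional Limit in Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive parallel tempering algorithm of Araki and Ikeda learns proposal variances from squared deviations around a running mean, and resets that mean whenever an exchange is accepted. The reset is meant to produce an average of the variances of the modes. We determine what it produces in high dimension, for a fixed temperature ladder. We first treat smooth targets with self-averaging curvature, which may be multimodal and need not be products. Almost surely, the proposal covariance ends up close to a multiple of the inverse Fisher information, although no gradient is evaluated. The Metropolis acceptance rate approaches the reciprocal of the mean time since the last reset, although no rate is prescribed. Consequently, the test for removing temperatures eventually fails at every level, even for a normal target. We also show that when two modes have different shapes the rule can break their symmetry: it tunes itself to one mode and almost stops moving in the other.

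## 1 Introduction

Markov chain Monte Carlo (MCMC) methods with local proposals cross slowly between the modes of a distribution. Parallel tempering (PT) addresses this by exchanging states between chains at different temperatures (Geyer 1991; Hukushima and Nemoto 1996). Each chain still needs a proposal suited to the inside of a mode. The adaptive Metropolis algorithm learns the covariance of the whole target (Haario et al. 2001; Andrieu and Moulines 2006), which may mainly reflect the distances between modes.

Araki and Ikeda (2012) proposed a simple remedy. When a chain receives a new state by an exchange, its running mean jumps to that state. They interpreted the learned variance as a local variance averaged over the modes, and based a test for removing temperatures on this interpretation. They proved that the samples converge to the target, but did not identify the limit of the variances.

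For other rules that learn a local shape, the limit is known in special cases or by construction. Vihola (2012) proved that his robust adaptive Metropolis algorithm learns the shape of an elliptical target. Miasojedow et al. (2013) proved convergence of the temperatures in their adaptive PT algorithm, and observed empirically that Vihola's rule often finds roughly a convex combination of the shapes of the modes. For quadratic objectives, Shir and Yehudayoff (2020) related the covariance learned by evolution strategies to the inverse Hessian.

The inverse Fisher information is a desirable shape. It appears in optimal scaling (Roberts et al. 1997; Roberts and Rosenthal 2001), and Negrea (2019) proved its optimality for normal targets and, among suitably aligned proposals, for rotated products of a scale family. Titsias (2023) derived it as an optimal Langevin preconditioner and estimated it from gradients.

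In this paper, we show that the reset rule learns the inverse Fisher information and controls its own acceptance rate. To our knowledge, no gradient-free adaptive MCMC rule has previously been proved to have this limit on a class of non-elliptical, multimodal targets.

The first-order calculations of optimal scaling (Roberts et al. 1997; Yang et al. 2020) do not suffice here, because to first order all directions grow at the same rate. The shape is decided by a correction of order $1/p$ in dimension $p$. We compute this correction with the actual, state-dependent exchange times. The same expansion shows that the rule can select one of two symmetric modes.

Sections 2 and 3 describe the algorithm. Section 4 illustrates the results on two families of targets, and Section 5 gives the general setting. The theorems are stated in Section 6, and Section 7 concludes. The longer proofs are in the Appendix.

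## 2 Parallel Tempering Algorithm

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^p$. For inverse temperatures $1=t_1>\dots>t_L>0$ with $L\ge2$, put $\pi_l\propto e^{-t_lU}$ and $\Pi=\pi_1\otimes\dots\otimes\pi_L$.

With probability $\alpha_r$, an iteration is a *parallel step*: each level $l$ makes a Metropolis move with increment $N(0,\Gamma_l)$, where $\Gamma_l=\mathrm{diag}(\gamma_{l1},\dots,\gamma_{lp})$. Otherwise it is an *exchange step*: a uniformly chosen pair $(x_l,x_{l+1})$ is exchanged with probability

$$\kappa_l=\min\big(1,\ e^{-(t_l-t_{l+1})(U(x_{l+1})-U(x_l))}\big).$$

We call $\bar\kappa_l=E_\Pi\kappa_l$ the exchange ratio and set $\bar\kappa_0=\bar\kappa_L=0$. Between two parallel steps, a given pair is chosen on average

$$\rho=\frac{1-\alpha_r}{\alpha_r(L-1)}$$

times. The temperatures and their number are held fixed during a run.

## 3 Adaptive PT Algorithm

After a parallel step, Araki and Ikeda update

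$$
\begin{aligned}
\mu_l^{(n+1)}&=\mu_l^{(n)}+b_n\big(x_l^{(n+1)}-\mu_l^{(n)}\big),\\
\Gamma_l^{(n+1)}&=\Gamma_l^{(n)}+b_n\big([D_nD_n^T]-\Gamma_l^{(n)}\big),\qquad D_n=x_l^{(n+1)}-\mu_l^{(n+1)},
\end{aligned}\tag{1}
$$

where $[\,\cdot\,]$ takes the diagonal part. After an accepted exchange, both levels involved set $\mu_l\leftarrow x_l$.

We assume $0<b_n<1$, $b_n=O(1/n)$ and $\sum b_n=\infty$, which covers their choice $b_n=1/(5+0.1n)$. Their ergodicity theorem keeps the variances in a compact interval. We do so by truncating the eigenvalues of $\Gamma_l$ to $[\underline\gamma,\overline\gamma]$ after each update, for any $0<\underline\gamma\le p^{-3}$ and $p\le\overline\gamma<\infty$. Initial values are deterministic.

They regard level $l$ as flat enough to discard the hotter levels when

$$\prod_{j=1}^p\gamma_{lj}^{(n)}\ \ge\ \prod_{j=1}^p\widehat{\mathrm{Var}}^{(n)}(x_{lj}),\tag{2}$$

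where $\widehat{\mathrm{Var}}^{(n)}$ is the sample variance. We monitor (2) without acting on it.

As $b_n\to0$, the mean $\mu_l$ stops moving between resets. This leads to the following definitions. Freeze $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_L)$ and observe the stationary chain just after a parallel step. Since the last accepted exchange involving level $l$, that level has made $G\ge1$ parallel steps and has been displaced by a vector $D$. Put

$$F_l(\boldsymbol\Gamma)=E[DD^T],\qquad N_l(\boldsymbol\Gamma)=E[\text{number of accepted moves among these }G].$$

Let $G^0$ denote $G$ when all proposal variances are zero, and put

$$m_l=E\,G^0,\qquad m_l'=E\,G^0(G^0-1).$$

These two numbers depend only on the exchange mechanism. They satisfy

$$m_l\ge1+\frac1{\rho(\bar\kappa_{l-1}+\bar\kappa_l)}.\tag{3}$$

Indeed, let $Q$ be the self-adjoint kernel of an exchange step with the accepted exchanges involving $l$ deleted. The mean number of exchange steps back to the last reset is

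$$\langle1,(I-Q)^{-1}1\rangle\ge\langle1,(I-Q)1\rangle^{-1}=\frac{L-1}{\bar\kappa_{l-1}+\bar\kappa_l}.$$

Each of them adds on average $\alpha_r/(1-\alpha_r)$ parallel steps.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and define $\ell_l>0$ by

$$2\Phi(-\ell_l/2)=1/m_l.\tag{4}$$

## 4 Examples

The statements in this section follow from the theorems of Section 6, with $n\to\infty$ and then $p\to\infty$. Their hypotheses are checked in Appendix C.

### 4.1 Linear images of product distributions

Let $U(x)=\sum_ju((Bx)_j)$, where $\|B\|$ and $\|B^{-1}\|$ are bounded. Assume that $u\in C^3$, that $u''$ and $u'''$ are bounded, and that $u''$ is bounded below by a positive constant outside a compact set.

For a normal target $N(0,\Sigma)$, the rule learns

$$\gamma_{1j}\sim\frac{\ell_1^2}{p\,(\Sigma^{-1})_{jj}}.$$

These are proportional to the *conditional* variances of the coordinates.

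Next let $B=I$ and let $e^{-u}$ be a mixture of two normal densities with weights $q_k$ and variances $v_k$. When the components are far apart, the target has $2^p$ modes and the Fisher information of $e^{-u}$ is close to $\sum_kq_k/v_k$. The learned variance is then close to $\ell_1^2/p$ times the *harmonic* mean of the variances of the modes.

### 4.2 A mixture of two normal distributions

Let

$$\pi=\tfrac12N(\beta_+,\Sigma_+)+\tfrac12N(\beta_-,\Sigma_-),\tag{5}$$

where $|\beta_\pm|=O(\sqrt p)$, $\det\Sigma_+=\det\Sigma_-$, and the eigenvalues of $\Sigma_\pm$ are bounded above and away from zero. Assume that both Kullback–Leibler divergences between the components are at least a constant times $p$.

If $\Sigma_+=\Sigma_-$, the rule learns the shape that it would learn for a single component. In this case the reset does remove the distance between the modes.

The first experiment of Araki and Ikeda has modes with covariances $\mathrm{diag}(1,49)$ and $\mathrm{diag}(49,1)$. Up to scale, a high-dimensional analogue is

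$$\Sigma_\pm^{-1}=\mathrm{diag}\big((1\pm\eta)I_{p/2},\ (1\mp\eta)I_{p/2}\big)\tag{6}$$

with $\eta=0.96$. Their parameters $L=25$ and $\alpha_r=\bar\kappa_l=1/2$ give $m_l\ge25$ by (3).

Any symmetric average of the two modes gives equal variances to the two halves of the coordinates. Theorem 4 shows that, for small learning coefficients, any fixed initial imbalance instead grows with high probability to a ratio between 44 and 50. The acceptance rate in the neglected mode then falls below $10^{-16}$ at every temperature.

## 5 Generalization to Smooth Targets and Full Covariances

We also treat the *full* version of (1), in which $[B]=B$. A unit vector is *admissible* if it is a coordinate vector (diagonal version) or arbitrary (full version).

For a level $l$, write $V=t_lU$ and $X\sim\pi_l$. Its Fisher information is

$$\mathcal I_l=E[\nabla V(X)\nabla V(X)^T]=E[\nabla^2V(X)].$$

We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms. Consider a sequence of problems indexed by $p$, in which $L$ may grow. The constants $K$ and $K_q$ below do not depend on $p$ or $l$.

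**(c1) Tails.** For each $p$, $U$ is $C^3$ with derivatives of polynomial growth. As $|x|\to\infty$,
$$\frac{x\cdot\nabla U}{|x|}\to\infty,\qquad\liminf\frac{x\cdot\nabla U}{|x||\nabla U|}>0.$$

**(c2) Smoothness on average.** The function $M=\|\nabla^2U\|+\sup_{|v|=1}\|\partial_v\nabla^2U\|_F$ satisfies $\|M(X+z)\|_q\le K_q(1+|z|)^3$ for all $z\in\mathbb R^p$ and $q\ge1$.

**(c3) Ladder.** We have $t_L\ge1/K$, $t_l-t_{l+1}\le Kp^{-1/2}$ and $1/K\le\rho\le K$. For $t\in[t_L/2,2]$, the variance of $U$ under the density proportional to $e^{-tU}$ is at most $Kp$.

**(c4) Bounded width of modes.** For each admissible $v$, there is a set $\mathcal Z_v$ of at most $K$ real numbers with $E\,\mathrm{dist}(v\cdot X,\mathcal Z_v)\le K$.

**(c5) Self-averaging curvature.** For symmetric $B$, unit $v$ and 1-Lipschitz $h:\mathbb R\to[0,1]$,
$$\mathrm{Var}\,\mathrm{tr}(B\nabla^2U(X))\le K\|B\|_F^2,\qquad\big|\mathrm{Cov}\big(h(U(X)/\sqrt p),\,v^T\nabla^2U(X)v\big)\big|\le Kp^{-1/2}.$$

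The spacing in (c3) is the usual one for non-degenerate exchange ratios (Atchadé et al. 2011). Condition (c2) is an averaged form of the Hessian Lipschitz condition of Chen and Gatmiry (2023), and allows sharp ridges between modes. The targets of Section 4 satisfy all the conditions, except that (5) is only claimed to satisfy (c5) when $\Sigma_+=\Sigma_-$.

## 6 Convergence Theorems

We first expand the mean field. Put $\sigma(x)=|\Gamma_l^{1/2}\nabla V(x)|$. Let $w_k(x)$ be the probability of $G\ge k$ given $x_l=x$, when $\Gamma_l$ alone is replaced by zero. Define the positive weight

$$\psi(x)=\sum_{k\ge1}w_k(x)\left\{\frac{\varphi(\sigma(x)/2)}{\sigma(x)}+2(k-1)\,\Phi(-\sigma(x)/2)^2\right\}.$$

The product $\psi\,\nabla V\nabla V^T$ is taken to be zero where $\sigma=0$.

**Theorem 1 (Mean field).** *Assume (c1)–(c3) and fix $T>1$. Suppose that*

$$1/T\le\mathrm{tr}\,\Gamma_l\le T,\qquad P(\sigma(X)\le1/T)\le T\|\Gamma_l\|.\tag{7}$$

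*Then, as $\|\Gamma_l\|\to0$,*

$$\Gamma_l^{-1/2}F_l\,\Gamma_l^{-1/2}=N_l\,I-\Gamma_l^{1/2}E[\psi\,\nabla V\nabla V^T]\,\Gamma_l^{1/2}+o(\|\Gamma_l\|)\tag{8}$$

*in operator norm, and $N_l=\sum_kE[2w_k\Phi(-\sigma/2)]+o(1)$. The errors are uniform in $l$ and in the covariances of the other levels.*

*Proof.* See Appendix A. ∎

The first term of (8) is the same in every direction, and forces $N_l\approx1$ at equilibrium. The much smaller second term selects the shape.

**Theorem 2 (Limit of the adaptation).** *Assume (c1)–(c5). There are numbers $\delta_p\to0$ such that, for all large $p$, all initial values and every level $l$, almost surely*

$$\limsup_{n\to\infty}\left\|\frac p{\ell_l^2}\,[\mathcal I_l]^{1/2}\,\Gamma_l^{(n)}\,[\mathcal I_l]^{1/2}-I\right\|\le\delta_p.$$

*At every limit point, the stationary Metropolis acceptance rate of level $l$ is within $\delta_p$ of $1/m_l$. This holds for both the diagonal and the full version.*

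*Proof.* See Appendix B. ∎

Thus the frequency of exchanges is also a step-size parameter. The classical rate $0.234$ corresponds to $m_l\approx4.27$. With $\alpha_r=\bar\kappa_l=1/2$ and $L$ fixed, (3) shows that the limiting rate is at most $1/L$.

**Theorem 3 (Flatness test).** *Under (c1)–(c5), for all large $p$, almost surely*

$$\limsup_{n\to\infty}\ \prod_{j=1}^p\frac{\gamma_{lj}^{(n)}}{\widehat{\mathrm{Var}}^{(n)}(x_{lj})}\le\left(\frac{2\ell_l^2}p\right)^p<1$$

*for every level of the diagonal version. Hence (2) holds only finitely often.*

*Proof.* Theorem 2 gives $\limsup\gamma_{lj}^{(n)}\le2\ell_l^2/(p\,\mathcal I_{l,jj})$. By Lemma 4 of Appendix B, the sample variance tends to $\mathrm{Var}(X_j)$. This is at least $1/\mathcal I_{l,jj}$ by the Cramér–Rao inequality. Finally, $\ell_l$ is bounded by Lemma 1 of Appendix A. ∎

The different test of Łącki and Miasojedow (2016) contains a factor of order $1/p$, and they note the role of the Cramér–Rao inequality in it. Theorem 3 shows that (2) needs such a factor too.

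Without (c5), the limit can depend on the initial values. For $1/\sqrt2<\eta<1$, put

$$y_*=\sqrt{2-\eta^{-2}},\qquad\Lambda=\frac{1+\eta y_*}{1-\eta y_*}.$$

**Theorem 4 (Symmetry breaking).** *Consider the diagonal version for the target (5)–(6). Assume (c3) and $m_l\ge25$ for all $l$. Fix $u_1>u_2>0$, and start from $\gamma_{lj}=u_1/p$ for $j\le p/2$ and $\gamma_{lj}=u_2/p$ for $j>p/2$. Use the learning coefficients $b_{n_0+n}$.*

*For each $\delta>0$ and all large even $p$, the following holds with probability tending to one as $n_0\to\infty$. At every limit point and every level,*

$$\frac{1+y_*}{1-y_*}-\delta\ \le\ \frac{\gamma_{lj}}{\gamma_{lk}}\ \le\ \frac{1+\eta}{1-\eta}+\delta\qquad(j\le p/2<k),$$

*and the mean acceptance probability from the mode $N(\beta_+,\Sigma_+/t_l)$ is at most $2\Phi(-\sqrt{3\Lambda})+\delta$. If $u_1<u_2$, the roles of the halves and of the modes are reversed.*

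*Proof.* See Appendix D. ∎

## 7 Conclusions

Resetting the mean at exchanges turns a variance estimator into an estimator of mean squared displacement. In high dimension, the resulting feedback leaves on average one accepted move since the last reset. It learns the inverse Fisher information when the curvature self-averages, and it can select a single mode when the curvature does not.

These results do not contradict the experiments of Araki and Ikeda, whose Metropolis moves involve at most five coordinates. We give no explicit threshold for $p$, and we do not treat simultaneous adaptation of the temperatures. In the limiting differential equation the shape relaxes about $p$ times more slowly than the scale, so finite-time bounds and a good choice of $b_n$ remain to be studied.

# Appendix

We fix a level and drop its index. The constants $C,c>0$ may depend on the constants in the conditions, on $T$ and on the order of a moment. They do not depend on $p$, except in Section B.3.

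## A Proof of Theorem 1

### A.1 The time since the last reset

Call the sequence of step types, including the chosen pairs, the *schedule*. Given its type, each step is reversible with respect to $\Pi$, jointly with its acceptance decisions. Reversing time, we may start from $\Pi$ with a parallel step and let $G$ count the parallel steps before the first accepted exchange involving $l$.

Until then, the chain agrees with a *censored* chain in which exchanges involving $l$ are tested but never performed. Given the schedule, the censored chain has law $\Pi$ at all times. Its $l$th component, indexed by parallel steps, is a stationary Metropolis chain $X_0,X_1,\dots$, independent of the schedule and of the other components. Therefore

$$P(G\ge k\mid X_0,X_1,\dots)=S_k=S_k(U(X_1),\dots,U(X_{k-1})),$$

where the function $S_k$ is the expected product of the rejection probabilities of the tests in the first $k-1$ gaps between parallel steps. Also $w_k(x)=S_k(U(x),\dots,U(x))$.

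**Lemma 1.** *For each fixed $q$ and all large $p$, uniformly in $\boldsymbol\Gamma$:*

(a) *$S_k$ is $Cp^{-1/2}$-Lipschitz in each argument, $ES_k+Ew_k(X)\le Ck^{-q}$, and $ES_2\ge c$.*

(b) *$\|S_k-w_k(X_i)\|_q\le Ck^2p^{-1/2}$ for $0\le i\le k$.*

(c) *$Ew_k(X)=P(G^0\ge k)+o(1)$ for fixed $k$, as $p\to\infty$.*

*In particular, $1+c\le m\le C$ and $m'\le C$.*

*Proof.* (a) A gap contains on average at most $2\rho$ tests, and each rejection probability is $Kp^{-1/2}$-Lipschitz in the energy $U$. This gives the Lipschitz bound. A gap contains no test with probability at least $1/(1+2\rho)$, so $ES_2\ge c$.

By (c3), the second derivative of $t\mapsto\log\int e^{-tU}$ is at most $Kp$. With $\delta=t_l-t_{l+1}$, it follows that

$$E\kappa_l^{-q}\le1+Ee^{q\delta(U(x_{l+1})-U(x_l))}\le1+e^{q(q+1)Kp\delta^2}\le C.$$

Given a schedule with $n$ tests, stationarity and Hölder's inequality bound the probability of rejecting all of them by $\max_jE(1-\kappa_j)^n\le Cn^{-q}$. Each gap independently contains a test with probability at least $\rho/(1+\rho)$. Hence $ES_k\le Ck^{-q}$. Taking $\Gamma_l=0$ gives the bound on $Ew_k$.

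(b) An increase of $V$ by more than $y$ is accepted with probability at most $e^{-y}$. By reversibility,

$$P(|V(X_1)-V(X_0)|>y)\le2e^{-y}\tag{9}$$

for every proposal covariance. Combine this with (a).

(c) Couple the censored chain with the one having zero covariances, using the same initial state, schedule and uniform variables. Read the first $k-1$ gaps backwards, starting from the levels $\{l-1,l,l+1\}$, and add a level whenever a proposed exchange joins it to the current set. Only the levels and exchanges met in this way can influence the tests.

Each end of the set advances by at most $\rho k$ in expectation. So the numbers of these levels and exchanges are bounded in probability, uniformly in $L$. Until a decision first differs, the energies in corresponding exchanges differ by sums of Metropolis increments at these levels. By (9) and (c3), a decision differs with probability $o(1)$. Now use (b). ∎

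Let $A(u)=\min(1,e^{-u})$, let $\xi\sim N(0,I)$, and put

$$Y=X+\Gamma^{1/2}\xi,\qquad\Delta=V(Y)-V(X).$$

For $v\ne0$, put $e=\Gamma^{1/2}v/|\Gamma^{1/2}v|$, $d=\Gamma^{1/2}e$ and $\xi_e=e\cdot\xi$. Define

$$a_i(X)=E_\xi[\xi_e^iA(\Delta)],\qquad Z_k=\frac{v\cdot(X_k-X_{k-1})}{|\Gamma^{1/2}v|},\qquad f(v)=\frac{v^TFv}{v^T\Gamma v}.$$

We have $N=\sum_kE[S_ka_0(X_{k-1})]$. Expanding the square of $\sum_{k\le G}Z_k$ gives

$$f(v)-N=\sum_kE[S_k\,(a_2-a_0)(X_{k-1})]+2\sum_{i<k}E[S_kZ_i\,a_1(X_{k-1})].\tag{10}$$

By Lemma 1(a), the terms with a given $k$ have total absolute value at most $Ck^{1-q/2}$.

### A.2 One Metropolis step

Put $\epsilon^2=\|\Gamma\|$, $g=\Gamma^{1/2}\nabla V(X)$, $g_e=g\cdot e=\partial_dV(X)$ and $r=\Delta-g\cdot\xi$. Derivatives of $r$ are taken in $\xi$. Note that $|d|\le\epsilon$ and $\sigma=|g|$.

**Lemma 2.** *For deterministic $d,z$, we have $\|\partial_dV(X+z)\|_q\le C|d|(1+|z|)^4$. If $\mathrm{tr}\,\Gamma\le T$, then*

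$$\|\,|\nabla r|\,\|_2+\|\sigma^2-\mathrm{tr}(\Gamma\nabla^2V(X))\|_2+\|r-\sigma^2/2\|_2\le C\epsilon,$$

*and $\|\partial_ur\|_2\le C\epsilon^2$ for every unit vector $u$ depending only on $X$. Moreover,*

$$\|a_1\|_q+\|a_2-a_0\|_q\le C|d|.\tag{11}$$

*Proof.* For even $q$, integration by parts gives

$$E(\partial_dV)^q=(q-1)E[(\partial_dV)^{q-2}\partial_d^2V].$$

Hölder's inequality and (c2) give the first claim at $z=0$, and integrating the Hessian along a segment gives it for all $z$. In particular $\|\sigma\|_q\le C$. Also $\nabla r=\Gamma^{1/2}(\nabla V(Y)-\nabla V(X))$ is $O(\epsilon)$ in $L^2$.

For a vector field $b$, two integrations by parts give

$$E(b\cdot\nabla V-\mathrm{div}\,b)^2=E[\mathrm{tr}((\nabla b)^2)+b^T\nabla^2V\,b].$$

For $b=\Gamma\nabla V$, the right side is at most $E[M^2\|\Gamma\|_F^2+M\epsilon^2\sigma^2]\le C\epsilon^2$, because $\|\Gamma\|_F^2\le T\epsilon^2$. This proves the estimate for $\sigma^2$.

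The Gaussian Poincaré inequality shows that $r$ and $\partial_ur$ differ from their means over $\xi$ by $O(\epsilon)$ and $O(\epsilon^2)$ in $L^2$. To find these means, use

$$E_\xi h(Y)-h(X)=\frac12\int_0^1E_\xi\,\mathrm{tr}\big(\Gamma\nabla^2h(X+\sqrt s\,\Gamma^{1/2}\xi)\big)\,ds.$$

For $h=V$, condition (c2) gives $E_\xi r=\frac12\mathrm{tr}(\Gamma\nabla^2V(X))+O(\|\Gamma\|_F)$. For $h=\partial_{\Gamma^{1/2}u}V$, it gives $E_\xi\partial_ur=O(\epsilon\|\Gamma\|_F)$. Both bounds are in $L^2$.

Finally, Gaussian integration by parts gives

$$a_1=E_\xi[A'(\Delta)\,\partial_dV(Y)],\qquad a_2-a_0=E_\xi[\xi_eA'(\Delta)\,\partial_dV(Y)],\tag{12}$$

which implies (11). ∎

Now assume (7). Then $p^{-1/2}\le\sqrt T\epsilon$, so $p\to\infty$. Put $u=g/\sigma$ and $\theta=g_e/\sigma$. Where $\sigma=0$, take any $u$ and $\theta=0$. We have $|\theta|\le1$, $\theta\to0$ in probability, and

$$\|\theta g_e\|_{4/3}\le T\|g_e^2\|_{4/3}+\|g_e\|_4\,P(\sigma\le1/T)^{1/2}\le C\epsilon^2.\tag{13}$$

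By Lemma 2, $\Delta-\Delta_0\to0$ in probability, where $\Delta_0=\sigma\xi_u+\sigma^2/2$. On $\{\sigma>1/T\}$, the conditional density of $\Delta_0$ is bounded. So replacing $\Delta$ by $\Delta_0$ inside $A$, $A'$ or $1_{\{\cdot<0\}}$ causes an error that tends to zero in every $L^q$. Direct integration gives

$$
\begin{gathered}
E_\xi A(\Delta_0)=2\Phi(-\sigma/2),\qquad E_\xi A'(\Delta_0)=-\Phi(-\sigma/2),\\
E_\xi[\xi_uA'(\Delta_0)]=\sigma\Phi(-\sigma/2)-\varphi(\sigma/2).
\end{gathered}\tag{14}
$$

Together with Lemma 1, this proves the formula for $N$. Since $\partial_dV(Y)=g_e+\partial_er$, it also gives

$$\|a_1+\Phi(-\sigma/2)g_e\|_2=o(\epsilon).\tag{15}$$

### A.3 The first sum in (10)

Gaussian integration by parts gives $E_\xi[(\xi_u\partial_e-\xi_e\partial_u)A(\Delta)]=0$. Adding $\theta$ times this identity to the second formula in (12) yields

$$a_2-a_0=\theta g_e\,E_\xi[\xi_uA'(\Delta)]+E_\xi\big[A'(\Delta)\{\xi_e\partial_er+\theta(\xi_u\partial_er-\xi_e\partial_ur)\}\big].\tag{16}$$

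Hence $\|a_2-a_0\|_{4/3}\le C\epsilon^2$. For fixed $k$, Lemma 1(b) lets us replace $S_k$ by $w(X_{k-1})$, where $w=w_k$, at a cost $o(\epsilon^2)$.

The terms of (16) containing $\theta\,\partial r$ are $o(\epsilon^2)$ in $L^1$. By (13) and (14), the first term contributes

$$E\big[w\,g_e^2\{\Phi(-\sigma/2)-\varphi(\sigma/2)/\sigma\}\big]+o(\epsilon^2).\tag{17}$$

For the remaining term, symmetrize under the reflection $\xi^*=\xi-2\xi_ee$. We have $A'(\Delta^*)-A'(\Delta)\to0$ in probability. By (c2),

$$\partial_er(\xi)-\partial_er(\xi^*)=2\xi_e\,\partial_d^2V(Y)+O(\epsilon^3)\quad\text{in }L^2.$$

Therefore

$$
\begin{aligned}
E[w(X)A'(\Delta)\xi_e\partial_er]
&=E[w(X)\,\xi_e^2A'(\Delta)\,\partial_d^2V(Y)]+o(\epsilon^2)\\
&=-E[w(Y)\,\xi_e^21_{\{\Delta<0\}}\,\partial_d^2V(X)]+o(\epsilon^2)\\
&=-E[w\,\Phi(-\sigma/2)\,\partial_d^2V]+o(\epsilon^2).
\end{aligned}
$$

The second equality interchanges $X$ and $Y$, using $\pi_l(X)e^{-\Delta}=\pi_l(Y)$. The third uses $w(Y)-w(X)\to0$ and $\theta\to0$.

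For $H=w\,\Phi(-\sigma/2)$, integration by parts in $x$ gives

$$E[H\,\partial_d^2V]=E[Hg_e^2]-E[g_e\,\partial_dH]=E[Hg_e^2]+o(\epsilon^2),\tag{18}$$

because $|\partial_dH|\le Ckp^{-1/2}|g_e|+\epsilon^2M$. Thus the remaining term cancels the part of (17) containing $\Phi$, and

$$E[S_k(a_2-a_0)(X_{k-1})]=-E[w_k\,g_e^2\,\varphi(\sigma/2)/\sigma]+o(\epsilon^2).\tag{19}$$

By Hölder's inequality, both expectations are at most $C\epsilon^2k^{-q/4}$ in absolute value. So (19) may be summed over $k$.

### A.4 The second sum in (10)

Take $q=110$ and $k_0=\epsilon^{-1/25}$. The terms with $k>k_0$ sum to $O(k_0^{-53})=o(\epsilon^2)$. For $i<k\le k_0$, write $S_k=w_k(X_i)+R$.

We first show that $R$ is negligible. Generate $X_{i-1},\dots,X_0$ as a Metropolis chain started at $X_i$, conditionally independent of $X_{i+1},X_{i+2},\dots$. Make a second copy, marked by a star, by reflecting its first Gaussian variable $\xi$ and keeping all other random variables. As long as the decisions agree, corresponding states and proposals coincide or differ by $-2\xi_ed$.

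Put $\omega(x)=\int_{\mathbb R}|\partial_dU(x+sd)|e^{-|s|}ds$, so that

$$|U(x-2\xi_ed)-U(x)|\le e^{2|\xi_e|}\omega(x).$$

Let $\Omega$ be the sum of these bounds over the states and proposals of the unreflected backward chain. Lemma 2 gives $\|\Omega\|_2\le Ck\epsilon$. Since $A$ is 1-Lipschitz, some decision differs with probability at most $Ck\epsilon$.

If none differs, then $Z_i^*=-Z_i$ and $|R-R^*|\le Cp^{-1/2}\Omega$. On the complementary event use Lemma 1(b). Hölder's inequality and (11) give

$$|E[RZ_ia_1(X_{k-1})]|=\tfrac12\big|E[(RZ_i+R^*Z_i^*)a_1(X_{k-1})]\big|\le Ck^3p^{-1/2}\epsilon^{5/4}.$$

The sum of these errors is $O(k_0^5\epsilon^{9/4})=o(\epsilon^2)$.

Let $P$ be the Metropolis kernel. By reversibility,

$$E[w_k(X_i)Z_ia_1(X_{k-1})]=-\langle w_ka_1,P^{k-1-i}a_1\rangle.\tag{20}$$

This is at most $C\epsilon^2k^{-q/4}$ in absolute value. In one step, $g_e$ changes by at most $|\partial_er|$ and $\sigma$ by at most $|\nabla r|$. Hence (15) and Lemma 2 give $\|Pa_1-a_1\|_2=o(\epsilon)$. The second sum in (10) is therefore

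$$-2\sum_k(k-1)E[w_k\,\Phi(-\sigma/2)^2g_e^2]+o(\epsilon^2).$$

Adding (19) gives $f(v)=N-E[\psi g_e^2]+o(\epsilon^2)$, uniformly in $v$. This is (8). ∎

## B Proof of Theorem 2

Put $J=[\mathcal I]$ and $s^2=\mathrm{tr}(J\Gamma)$. Let $\bar a(\Gamma)$ be the stationary acceptance rate.

We have $cI\preceq J\preceq CI$. The upper bound follows from (c2). For the lower bound, the density of $v\cdot X$ is at most $E|\partial_vV|\le(v^T\mathcal Iv)^{1/2}$. For admissible $v$, condition (c4) says that this density gives mass at least $1/2$ to a set of length at most $4K^2$.

### B.1 Small proposals

For bounded trace, Lemma 2 and (c5) give

$$\|\sigma^2-s^2\|_2\le C\epsilon,\qquad\bar a(\Gamma)=2\Phi(-s/2)+o(1)\quad(\epsilon\to0).\tag{21}$$

If the trace is also bounded below, Chebyshev's inequality gives (7) for a suitable $T$. By (18) with $H=w_k$ and the second part of (c5),

$$E[w_kg_e^2]=E[w_k]\,d^T\mathcal Id+o(\epsilon^2).$$

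By (13) and (21), we may replace $\sigma$ by $s$ in Theorem 1. Using Lemma 1(c), we obtain for admissible $v$

$$f(v)=N-\Psi(s)\,d^TJd+o(\|\Gamma\|),\qquad N=2m\Phi(-s/2)+o(1),\tag{22}$$

where

$$\Psi(s)=m\,\varphi(s/2)/s+m'\,\Phi(-s/2)^2.$$

### B.2 Arbitrary proposals

**Lemma 3.** *There is a constant $T$ with the following properties.*

(a) *For large $p$, we always have $F\preceq T\Gamma$. If $\mathrm{tr}\,\Gamma\ge T$, then $F\preceq\Gamma/2$. If $\mathrm{tr}\,\Gamma\le1/T$, then $F\succeq(1+c)\Gamma$.*

(b) *If $\mathrm{tr}\,\Gamma\le T$, then $|f(v)-N|\le C|d|$.*

(c) *For each $\delta>0$ there is $\delta'>0$ such that, for large $p$, $f(v)\le N-\delta'$ whenever $\mathrm{tr}\,\Gamma\le T$, $v$ is admissible and $v^T\Gamma v\ge\delta$.*

*Proof.* We use two facts about acceptance rates.

First, after an accepted move, either $v\cdot X_1$ is farther than $R$ from $\mathcal Z_v$, or $v\cdot Y$ is within $R$ of it. These events have probabilities at most $K/R$ and $KR/\sqrt{v^T\Gamma v}$. So, for every covariance $\Gamma$ and admissible $v$,

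$$\bar a(\Gamma)\le2K(v^T\Gamma v)^{-1/4}.\tag{23}$$

Second, for integrable $h\ge0$, the function

$$O_h(z)=\int\min(h(x),h(x+z))\,dx=\int_0^\infty\!\!\int1_{\{h(x)>y\}}1_{\{h(x+z)>y\}}\,dx\,dy$$

is continuous and positive definite. By Bochner's theorem, it is the Fourier transform of a finite positive measure $\nu_h$. Consequently,

$$
\begin{aligned}
E\,O_h(\Gamma^{1/2}\xi)&=\int e^{-\zeta^T\Gamma\zeta/2}\,\nu_h(d\zeta),\\
E[(\xi_e^2-1)O_h(\Gamma^{1/2}\xi)]&=-\int(\zeta\cdot d)^2e^{-\zeta^T\Gamma\zeta/2}\,\nu_h(d\zeta)\le0.
\end{aligned}\tag{24}
$$

Taking $h=\pi_l$ shows that $\bar a$ decreases when $\Gamma$ increases.

Part (b) follows from (10) and (11), for any fixed $T$.

For (a), Hölder's inequality gives $\|Z_k\|_4\le C\bar a^{1/8}$, and then Lemma 1 gives $f(v)\le C\bar a^{1/4}$. We show that $\bar a\to0$ as $\mathrm{tr}\,\Gamma\to\infty$, uniformly in $p$. If $\|\Gamma\|\ge\sqrt{\mathrm{tr}\,\Gamma}$, use (23). Otherwise, fix $s_0$. The matrix $(s_0/s)^2\Gamma$ has bounded trace and norm tending to zero. Monotonicity and (21) give $\bar a(\Gamma)\le2\Phi(-s_0/2)+o(1)$, and $s_0$ is arbitrary.

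For $\mathrm{tr}\,\Gamma\le1$, we have $1-\bar a\le E|\Delta|\le C\sqrt{\mathrm{tr}\,\Gamma}$ and $N\ge1+ES_2-2(1-\bar a)$. Together with (b), this proves the last claim of (a).

For (c), errors $o(1)$ as $p\to\infty$ suffice, so we may treat each $k$ in (10) separately. The function $w_k$ changes by $o(1)$ in probability in a step or a proposal. By Lemma 1(b) and (20), the terms with index $k$ therefore equal

$$E[(\xi_e^2-1)O_{w_k\pi_l}(\Gamma^{1/2}\xi)]-2\Big\langle\sqrt{w_k}\,a_1,\ \sum_{j=0}^{k-2}P^j(\sqrt{w_k}\,a_1)\Big\rangle+o(1).$$

The first term is nonpositive by (24). So is the second, since $1+\lambda+\dots+\lambda^{k-2}\ge0$ on $[-1,1]$.

Keep only $k=1$, for which $w_1=1$. Using $1-e^{-x}\le x$ in (24), we get for every $R>0$

$$f(v)-N\le-\frac2R\{\bar a(\Gamma)-\bar a(\Gamma+R\,dd^T)\}+o(1).$$

Jensen's inequality gives $\bar a(\Gamma)\ge e^{-E|\Delta|}\ge c$. Since $(v\cdot d)^2=v^T\Gamma v\ge\delta$, (23) bounds the second rate by $2K(R\delta)^{-1/4}$. A large fixed $R$ proves (c). ∎

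### B.3 Reduction to a differential equation

We follow the differential equation method of stochastic approximation (Benaïm 1999). In this subsection $p$ is large and fixed, and constants may depend on it.

We use the following drift inequality (Miasojedow et al. 2013, Proposition 13 of the arXiv version, based on Andrieu and Moulines 2006). Let

$$W(\mathbf x)=\sum_le^{t_L(U(x_l)-\min U)/2}.$$

Under (c1), the parallel kernel $\mathbf P$ satisfies $\mathbf PW\le\lambda W+C$ for some $\lambda<1$, uniformly over covariances with eigenvalues in $[\underline\gamma,\overline\gamma]$.

Exchanges preserve $W$, and a parallel step gives a uniform one-step minorization on compact sets. Hence the frozen PT chains are geometrically ergodic in the $W$-norm with common constants (Meyn and Tweedie 1994). The adaptive chain satisfies $\sup_nEW(\mathbf x^{(n)})<\infty$.

Since $W$ grows at least exponentially, $\max_{k\le n}|\mathbf x^{(k)}|=O(\log n)$ almost surely and in every $L^q$. The same holds for $\mu^{(n)}$, which is a convex combination of past states and its initial value. The map $F$ is continuous, because the series in Section A.1 converge uniformly and their terms are continuous in $\boldsymbol\Gamma$.

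Let $\chi_n$ indicate that iteration $n$ is a parallel step.

**Lemma 4.** *Under (c1) and (c3),*

$$\chi_n([D_nD_n^T]-\Gamma^{(n)})=\alpha_r([F(\boldsymbol\Gamma^{(n)})]-\Gamma^{(n)})+e_n+r_n,$$

*where almost surely $\sum b_ne_n$ converges and $r_n\to0$. If time starts at $n_0$ from fixed initial values, then $\sup_n|\sum_{k=n_0}^nb_ke_k|$ and $\sup_{n\ge n_0}|r_n|$ tend to zero in probability as $n_0\to\infty$. The sample variances converge almost surely to the variances under $\pi_l$.*

*Proof.* Put $k=\lceil n^{1/4}\rceil$, and let $n'$ be the larger of $n-2k$ and the starting time. Define

$$e_n=\chi_n([D_nD_n^T]-\Gamma^{(n')})-\alpha_r([F(\boldsymbol\Gamma^{(n')})]-\Gamma^{(n')}).$$

Between $n'$ and $n$, the covariances move by $O(n^{-3/4}\log^2n)$. Uniform continuity of $F$ gives the claims about $r_n$. Also $\|e_n\|_q=O(\log^2n)$.

Suppose $n'=n-2k$, and condition on the history $\mathcal F_{n'}$. The kernels are Lipschitz in $\boldsymbol\Gamma$ in total variation. We can therefore couple the adaptive chain with the chain frozen at $\boldsymbol\Gamma^{(n')}$, with overall failure probability $O(n^{-1/2}\log^2n)$. By geometric ergodicity, the frozen chain can be coupled with a stationary one from time $n-k$ onwards, with failure probability exponentially small in $k$.

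By Lemma 1, the stationary chain has a reset at level $l$ in these last $k$ steps, except with probability $O(1/k)$. When all this succeeds, $D_n$ differs from the stationary displacement $D$ by $O(n^{-3/4}\log n)$. Hölder's inequality gives

$$\|E[e_n\mid\mathcal F_{n'}]\|_2=O(n^{-1/20}).$$

Consider the block $i^2\le n<(i+1)^2$. Separating pairs of indices at distance $O(\sqrt i)$ from the others, we obtain

$$E\Big|\sum_{\text{block}}b_ne_n\Big|^2\le Ci^{-4}\big(i^{3/2}\log^4i+i^{2-1/10}\log^2i\big).$$

The square roots of these bounds are summable. The $L^2$ norms of $\sum_{\text{block}}b_n|e_n|$ are $O(i^{-1}\log^2i)$, hence square summable. Together these give almost sure convergence of $\sum b_ne_n$.

The bounds are uniform in $n_0$, and the first $O(n_0^{1/4})$ terms contribute $o(1)$ in $L^2$. This proves the second claim. For the last claim, apply the same argument to the centred versions of $x_{lj}$ and $x_{lj}^2$ with weights $1/n$, and use Kronecker's lemma. ∎

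The lower truncation adds a matrix between $0$ and $b_n\chi_np^{-3}I$, and the upper truncation subtracts a positive semidefinite matrix. Lemma 3(a) gives $[F]-\Gamma\preceq T^2I-\Gamma/2$. The martingale $\sum b_n(\chi_n-\alpha_r)$ converges. With Lemma 4, these facts imply $\limsup\|\Gamma^{(n)}\|\le2T^2+2$. For large $p$, the upper truncation is thus eventually inactive.

Interpolate the iterates in the time scale $\alpha_r\sum_{k<n}b_k$. By the Arzelà–Ascoli theorem, almost surely every limit point lies on a Lipschitz path defined for all real times, with eigenvalues in $[\underline\gamma,\overline\gamma]$, which satisfies almost everywhere

$$\dot\Gamma=[F(\boldsymbol\Gamma)]-\Gamma+\mathcal E,\qquad0\preceq\mathcal E\preceq p^{-3}I.\tag{25}$$

### B.4 Bounded solutions of (25)

We use the following observation three times. Suppose a bounded Lipschitz function on $\mathbb R$ has derivative at most a negative constant wherever it exceeds some threshold. Then it never exceeds that threshold, since otherwise it would be unbounded backwards in time.

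*The trace.* Lemma 3(a) and this observation, applied to $\pm\mathrm{tr}\,\Gamma$, give $1/T\le\mathrm{tr}\,\Gamma\le T$ at all times.

*The shape.* Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $J^{1/2}\Gamma J^{1/2}$. Then $\lambda_+\ge c/p$ and $\lambda_-\le C/p$. There are admissible vectors $v_\pm$ with $\Gamma v_\pm=\lambda_\pm J^{-1}v_\pm$, and the associated vectors $d_\pm$ satisfy $d_\pm^TJd_\pm=\lambda_\pm$. Differentiating the Rayleigh quotients gives, almost everywhere,

$$\big(\log(\lambda_+/\lambda_-)\big)^{\displaystyle\cdot}\le f(v_+)-f(v_-)+Cp^{-2}.\tag{26}$$

Fix $\delta>0$ and suppose $\lambda_+/\lambda_->1+\delta$. By (22),

$$f(v_+)-f(v_-)=-\Psi(s)(\lambda_+-\lambda_-)+o(\lambda_+)\qquad(\|\Gamma\|\to0).$$

So there is $\epsilon_0>0$, independent of $p$, such that the right side of (26) is at most $-c_\delta/p$ when $\|\Gamma\|\le\epsilon_0$ and $p$ is large.

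If $\|\Gamma\|>\epsilon_0$, then $v_+^T\Gamma v_+\ge c\epsilon_0$ and $|d_-|\le Cp^{-1/2}$. Parts (b) and (c) of Lemma 3 bound the right side of (26) by $-\delta'+Cp^{-1/2}$. Hence, for large $p$, we have $\lambda_+/\lambda_-\le1+\delta$ at all times.

*The scale.* We now have $\|\Gamma\|\le C/p$, so (22) gives

$$(\log s^2)^{\displaystyle\cdot}=2m\Phi(-s/2)-1+o(1).$$

The main term is strictly decreasing in $s$ and vanishes at $\ell$. Both $s$ and $m$ lie in fixed compact sets, so $s=\ell+o(1)$ at all times.

Thus all eigenvalues of $J^{1/2}\Gamma J^{1/2}$ equal $(1+o(1))\ell^2/p$. The acceptance rate follows from (21) and (4). ∎

## C Verification of the Examples

In both families, $x\cdot\nabla U\ge c|x|^2-Cp$ and $|\nabla U|\le C(|x|+\sqrt p)$. This gives the tail conditions in (c1).

For Section 4.1, the coordinates $y_j$ of $BX$ are independent with bounded moments, and

$$\nabla^2U=B^T\mathrm{diag}(u''(y_j))B.$$

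The function $M$ is bounded, $\mathrm{Var}\,U=O(p)$, and $v\cdot X$ has bounded variance. Independence gives the first part of (c5). Resampling one $y_j$ changes $h(U/\sqrt p)$ by $O(p^{-1/2})$ in $L^1$. Since $v^T\nabla^2Uv=\sum_j(Bv)_j^2u''(y_j)$, the second part follows.

For (5), write $U=-\log(e^{-U_+}+e^{-U_-})$, where

$$U_\pm(x)=\tfrac12(x-\beta_\pm)^T\Sigma_\pm^{-1}(x-\beta_\pm).$$

Differentiation gives

$$M(x)\le C+C(\sqrt p+|x|)^3e^{-|U_+(x)-U_-(x)|}.$$

For $t\in[t_L/2,2]$, the mean of $U_\mp-U_\pm$ under $N(\beta_\pm,\Sigma_\pm/t)$ is at least half the corresponding Kullback–Leibler divergence. By concentration of Gaussian quadratic forms, outside an event of exponentially small probability we have $|X|\le C\sqrt p$, and $U_\mp-U_\pm\ge cp$ on a ball of radius $c\sqrt p$ about $X$.

Now $e^{-tU}$ is within a constant factor of $e^{-tU_+}+e^{-tU_-}$, and their ratio is exponentially close to one on these balls. Up to exponentially small errors, also in polynomial moments, the tempered law is therefore the equal mixture of the $N(\beta_\pm,\Sigma_\pm/t)$. In the same sense, $U$ and its derivatives agree with those of $U_\pm$ in each component.

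Condition (c2) follows by treating $|z|\le c\sqrt p$ and $|z|>c\sqrt p$ separately. In its own component, $2tU_\pm$ has law $\chi_p^2$. This gives the variance bound in (c3), and shows that exchange ratios $1/2$ correspond to spacings of order $p^{-1/2}$. For (c4), take $\mathcal Z_v=\{v\cdot\beta_+,v\cdot\beta_-\}$. If $\Sigma_+=\Sigma_-$, the Hessian is constant up to an exponentially small error in $L^2$, which gives (c5).

## D Proof of Theorem 4

Let $\tau_1$ and $\tau_2$ be the sums of the $\gamma_j$ over the two halves. With $t=t_l$, put

$$\tau=\tau_1+\tau_2,\qquad y=\frac{\tau_1-\tau_2}\tau,\qquad s_\pm^2=t\tau(1\pm\eta y),\qquad\Psi_\pm=\Psi(s_\pm).$$

**The mean field.** Suppose all $\gamma_j$ are of order $1/p$. By Appendix C and Lemma 2, $\sigma^2=s_\pm^2+O(p^{-1/2})$ in $L^2$ in each component, so (7) holds. The energy has asymptotically the same law in both components, and hence so does $w_k$.

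Apply Theorem 1, and use (18) with $H=w_k$ in each component. For $j$ in half $i$, this gives

$$F_{jj}/\gamma_j=N-h_i\gamma_j+o(1/p),\qquad N=\mathcal N+o(1),\tag{27}$$

where

$$h_{1,2}=\tfrac t2\{\Psi_++\Psi_-\pm\eta(\Psi_+-\Psi_-)\},\qquad\mathcal N=m\{\Phi(-s_+/2)+\Phi(-s_-/2)\}.$$

Let $\varepsilon\le0.01$, and suppose that the ratio of any two variances in the same half is at most $1+2\varepsilon$. Then (25) and (27) give

$$(\log\tau)^{\displaystyle\cdot}=\mathcal N-1+o(1),\tag{28}$$

$$\big(\log(\gamma_j/\gamma_k)\big)^{\displaystyle\cdot}=-h_i(\gamma_j-\gamma_k)+o(1/p)\qquad(j,k\text{ in half }i),\tag{29}$$

$$p\,\big(\log(\tau_1/\tau_2)\big)^{\displaystyle\cdot}=t\tau(\Psi_++\Psi_-)(\Xi-y)+O(\varepsilon)+o(1),\tag{30}$$

where $\Xi=\eta(\Psi_--\Psi_+)/(\Psi_-+\Psi_+)$.

**The sign of the drift.** Suppose $y>0$ and $|\mathcal N-1|\le\varepsilon$. Then

$$\Phi(-s_-/2)\le1.01/25<\Phi(-\sqrt3),$$

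so $s_+^2>s_-^2>12$. For $s^2\ge12$, the function $s^3\varphi(s/2)$ is decreasing. So is $s^2\Phi(-s/2)$, because $\varphi(x)\ge x\Phi(-x)$. Hence $s^4\Psi(s)$ is decreasing there, and

$$\frac{\Psi_-}{\Psi_+}\ge\Big(\frac{1+\eta y}{1-\eta y}\Big)^2,\qquad\frac{2\eta^2y}{1+\eta^2y^2}\le\Xi\le\eta.$$

Thus $\Xi-y$ is positive for $0<y<y_*$ and negative for $y>\eta$, uniformly on compact subsets of these ranges.

**A trapping region.** Choose $0<y_0<y_1<1$ so that $(y_0,y_1)$ contains $[y_*,\eta]$ and the initial value of $y$. Choose $T$ so that the initial trace lies in $(1/T,T)$ and, for all $y\in[0,1]$, we have $\mathcal N>2$ at $\tau=1/T$ and $\mathcal N<1/2$ at $\tau=T$.

Let $\mathcal R$ be the set where $y\in[y_0,y_1]$, $\tau\in[1/T,T]$, and the ratios within each half are at most $1+2\varepsilon$. The estimates above hold uniformly on the larger set with $y\in[y_0/2,(1+y_1)/2]$.

Fix a small $\delta'>0$, then a sufficiently small $\varepsilon$, and then a large $p$. Consider a solution of (25) started in $\mathcal R$.

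1. The function $\mathcal N$ is strictly decreasing in $\tau$, and $\dot y=O(1/p)$. By (28), the solution reaches $|\mathcal N-1|\le\varepsilon$ in a time bounded independently of $p$, and stays there. During that time $y$ moves by $O(1/p)$.
2. By (29), the ratios within each half remain at most $1+2\varepsilon$, and fall to at most $1+\varepsilon$ in time $O(p)$.
3. By (30) and the sign of $\Xi-y$, the variable $y$ enters $[y_*-\delta',\eta+\delta']$ in time $O(p)$, and stays there.

So, after a common time $T_p$, all these solutions lie in the compact set $\mathcal R'$ described by the three conclusions. This set lies in the interior of $\mathcal R$. The argument applies to all levels simultaneously.

By Lemma 4 and compactness, the following has probability tending to one as $n_0\to\infty$. On every time window of length $2T_p$ that starts in $\mathcal R$, the interpolated iterates stay within any prescribed distance of a solution of (25) started in $\mathcal R$. Induction over windows starting at multiples of $T_p$ shows that, after time $T_p$, the iterates remain in any prescribed neighbourhood of $\mathcal R'$.

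Since $\tau_1/\tau_2=(1+y)/(1-y)$, this proves the bounds on $\gamma_j/\gamma_k$. The acceptance rate in the component $+$ is $2\Phi(-s_+/2)+o(1)$, and on $\mathcal R'$ we have $s_+^2\ge12(1+\eta y)/(1-\eta y)$. Taking $\delta'$ small proves the last bound. The case $u_1<u_2$ follows by relabelling. ∎
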